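# The sampling density of networks with the logistic kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be the logistic kernel of the Chen–Cao approximation operators. We ask which lower Beurling density guarantees that the output weights of a network $\sum_k c_k\phi(x-k/\beta)$ can be recovered stably from its values on a separated set. The critical density is $\beta$ if $\beta<1$, and it is infinite if $\beta=1,\frac32,2,\dots$. For every other $\beta$ it is strictly larger than $2\beta-1$, by an amount that is exponentially small as $\beta\to\infty$. Equidistant samples $\alpha\mathbb Z$ usually do better: if $\alpha\beta<1$ is fixed and is not of the form $p/(p+1)$ with $p\in\mathbb N$, recovery fails only for a set of $\beta$ of finite measure. These results are equivalent to statements about Gabor frames with window $\phi$.

**Keywords:** Sigmoidal function; Neural networks; Sampling; Beurling density; Gabor frames

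## 1. Introduction

From the logistic sigmoidal function $s(x)=1/(1+e^{-x})$, Chen and Cao [1] formed the kernel

$$\phi(x)=\tfrac12\big(s(x+1)-s(x-1)\big).$$

They showed that $\hat\phi$ vanishes at the nonzero integers, deduced that $\sum_k\phi(x-k)=1$, and built approximation operators from the integer translates of $\phi$.

In fact $\hat\phi$ vanishes at every nonzero multiple of $\frac12$, and therefore $\sum_k(-1)^k\phi(x-k)=0$. So the values of such a network do not determine its output weights. This suggests varying the spacing of the centres. For $\beta>0$ we put

$$N_c(x)=\sum_{k\in\mathbb Z}c_k\,\phi(x-hk),\qquad h=1/\beta,$$

and ask how many samples per unit length are needed to recover $c=(c_k)$.

A set $\Lambda\subset\mathbb R$ is *separated* if the distances between its points are bounded away from zero. Its lower Beurling density is

$$D^-(\Lambda)=\lim_{T\to\infty}\ \inf_x\frac{\#(\Lambda\cap[x,x+T])}{T},$$

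and $D^+(\Lambda)$ is defined with the supremum. We call a separated set $\beta$-*stable* if, for some $A>0$,

$$\sum_{\lambda\in\Lambda}|N_c(\lambda+x)|^2\ge A\sum_k|c_k|^2\qquad(c\in\ell^2,\ x\in\mathbb R).\tag{1.1}$$

Let $D(\beta)$ be the infimum of the numbers $D$ such that every separated set with $D^-(\Lambda)>D$ is $\beta$-stable.

Theorem 3 in Section 3 shows that the spacing used in [1] is exactly a point of transition. For $\beta<1$ we have $D(\beta)=\beta$, that is, one sample per neuron. For $\beta>1$ with $2\beta\notin\mathbb Z$ we have

$$2\beta-1<D(\beta)\le 2\beta-1+Ce^{-\beta/C}$$

with an absolute constant $C$. The best sufficient density that we know of in the literature is $2\beta$, from [2]. The exponential estimate is proved in Section 4. Theorem 4 in Section 5 treats equidistant samples.

We do not obtain a closed formula for $D(\beta)$ when $\beta>1$ and $2\beta\notin\mathbb Z$, nor a complete list of the stable lattices in that range.

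## 2. The Fourier transform and the sign changes of the networks

Since $\phi=\frac12\,s'*\mathbf 1_{(-1,1)}$, we have

$$N_c=\tfrac12\,s'*\sigma_c,\qquad \sigma_c(x)=\sum_{|x-hk|<1}c_k.\tag{2.1}$$

Write $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}\,dx$ and $\kappa=2\pi^2$. The transform of $s'$ is $\kappa\xi/\sinh\kappa\xi$, so

$$\hat\phi(\xi)=\frac{\pi\sin2\pi\xi}{\sinh\kappa\xi}.\tag{2.2}$$

The Poisson summation formula gives

$$\sum_k\cos(2\pi\xi hk)\,\phi(x-hk)=\beta\sum_j\hat\phi(\xi+j\beta)\cos2\pi(\xi+j\beta)x.\tag{2.3}$$

By (2.2), $\hat\phi$ vanishes on a whole coset $\xi+\beta\mathbb Z$ for some $\xi$ exactly when $2\beta\in\{2,3,4,\dots\}$. We call these values of $\beta$ *resonant*.

We say that a real function $\sigma$ *alternates at* a separated set $Y$ if it is in turn $\ge0$ and $\le0$, almost everywhere, on the successive components of $\mathbb R\setminus Y$. Convolution with $s'$ is known to diminish a finite number of sign changes [3]. We need the corresponding statement for densities.

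**Theorem 1.** *Let $0\ne\sigma\in L^\infty(\mathbb R)$ alternate at $Y$. If $s'*\sigma$ vanishes on a separated set $\Lambda$, then $D^-(\Lambda)\le D^+(Y)$.*

**Proof.** We use Borchardt's identity (see [4, formula (5)]):

$$\det\big[(a_i+b_j)^{-2}\big]=\det\big[(a_i+b_j)^{-1}\big]\operatorname{per}\big[(a_i+b_j)^{-1}\big].$$

Let $Y'$ and $\Lambda'$ be finite sets with $\#\Lambda'=\#Y'+1$. Consider the matrix

$$s'(t-\lambda)=\frac{e^te^\lambda}{(e^t+e^\lambda)^2},\qquad t\in\{x\}\cup Y',\quad\lambda\in\Lambda'.$$

Apply the identity to it, evaluate the Cauchy determinant, and expand the permanent along the row of $x$. This shows that the span of the functions $s'(x-\lambda)$, $\lambda\in\Lambda'$, contains a function

$$\frac{\prod_{y\in Y'}\sinh\frac{x-y}2}{\prod_{\lambda\in\Lambda'}\cosh\frac{x-\lambda}2}\,P(x),\qquad P(x)=\sum_{\lambda\in\Lambda'}\frac{p_\lambda}{\cosh\frac{x-\lambda}2},\tag{2.4}$$

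with $p_\lambda\ge0$ and $P(0)=1$. In particular $|P'/P|\le\frac12$.

The same is true when $\#\Lambda'=\#Y'+2K+1$. Indeed, add $2K$ points to $Y'$ and send $K$ of them to each of $\pm\infty$. After normalization their factors tend to $e^{\mp x/2}$ and cancel, while the $p_\lambda$ converge along a subsequence.

Suppose now that $D^-(\Lambda)>D^+(Y)$. Every interval of some fixed length $L$ then contains more points of $\Lambda$ than of $Y$. Hence there is an injection $y\mapsto y^*$ of $Y$ into $\Lambda$ with $|y-y^*|\le L$ which misses infinitely many points. The number

$$C_0=\sup_x\ \frac12\sum_{y\in Y}\Big|\tanh\frac{x-y}2-\tanh\frac{x-y^*}2\Big|$$

is finite. Fix an integer $K>C_0+1$ and a set $\Sigma$ of $2K+1$ missed points.

Take $Y'=Y\cap(-T,T)$ and $\Lambda'=\{y^*:y\in Y'\}\cup\Sigma$. A constant multiple of (2.4) can be written as

$$H_T(x)=U_T(x)\prod_{y\in Y'}\tanh\frac{x-y}2\ \prod_{\lambda\in\Sigma}\operatorname{sech}\frac{x-\lambda}2,$$

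where $U_T>0$, $U_T(0)=1$ and $|U_T'/U_T|\le C_0+\frac12$. Consequently $H(x)\le|H_T(x)|\le C_1e^{-|x|}$, where $C_1$ does not depend on $T$ and

$$H(x)=e^{-(C_0+1/2)|x|}\prod_{y\in Y}\Big|\tanh\frac{x-y}2\Big|\prod_{\lambda\in\Sigma}\operatorname{sech}\frac{x-\lambda}2$$

is positive outside $Y$.

Since $s'*\sigma$ vanishes on $\Lambda'$, we have $\int H_T\sigma=0$. The integrand has constant sign on $(-T,T)$, so

$$\int_{-T}^TH|\sigma|\le2C_1\|\sigma\|_\infty e^{-T}.$$

Letting $T\to\infty$ gives $\sigma=0$, a contradiction. □

Next we count the sign changes of the step function in (2.1).

**Theorem 2.** *Let $\beta$ be nonresonant and let $c\neq0$ be real. Then $\sigma_c\ne0$, and $\sigma_c$ alternates at a separated set $Y$ with*

$$D^+(Y)\le\begin{cases}\beta,&\beta<1,\\[2pt] 2\beta-2\beta/\lceil2\beta\rceil,&\beta>1.\end{cases}$$

**Proof.** If $2\beta\le1$, the intervals $(hk-1,hk+1)$ are disjoint and we may take $Y\subset h(\mathbb Z+\frac12)$.

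Otherwise $m<2\beta<m+1$ for an integer $m\ge1$. The points $hk\pm1$ are then distinct and form a separated set of density $2\beta$. The jumps of $\sigma_c$ there are $\mp c_k$, so $\sigma_c\ne0$. Its successive values are

$$u_{2k}=c_{k+1}+\dots+c_{k+m},\qquad u_{2k+1}=c_{k+1}+\dots+c_{k+m+1}.$$

For $v_i=(-1)^iu_i$ we obtain

$$v_{2k}+v_{2k+1}=-c_{k+m+1}=v_{2k+2m+1}+v_{2k+2m+2},\tag{2.5}$$

$$v_{2k}+v_{2k+1}+\dots+v_{2k+2m}=0.\tag{2.6}$$

Give $u_i$ the sign $+$ when $u_i=0$, and give $v_i$ the corresponding sign. On any finite range of indices, adding a small positive constant to all $c_k$ makes these signs strict and preserves the relations among the $v_i$. We may therefore argue as if no $v_i$ were zero.

Call a maximal interval of indices on which $v_i$ has constant sign a *run*. By (2.6), each run has at most $2m+1$ elements. Let $[a,b)$ and $[b,d)$ be consecutive runs, and let $k=\lceil a/2\rceil$. If $d>2k+2m+2$, then

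$$2k+2\le d-2m-1\le b\le a+2m+1\le2k+2m+1.$$

The two terms on the left of (2.5) then lie in the first run, and the two on the right lie in the second. This is impossible. Hence

$$\lceil d/2\rceil\le\lceil a/2\rceil+m+1.$$

It follows that, among any $n$ consecutive indices, at least $n/(m+1)-O(1)$ begin a run. At such an index $i$, the numbers $u_{i-1}$ and $u_i$ have the same sign. Thus $D^+(Y)\le2\beta\,m/(m+1)$, which equals $\beta$ when $m=1$. □

## 3. The sampling density of the networks

Work on the operators of [1] has mostly concerned rates of approximation and preservation of shape; see, for example, [5,6]. Our question is closer to time-frequency analysis. Consider the Gabor system

$$\mathcal G(g,\Lambda,\beta)=\{e^{2\pi i\beta lx}g(x-\lambda):\lambda\in\Lambda,\ l\in\mathbb Z\}.$$

By Parseval's formula, the sum of the squared moduli of the coefficients of $f\in L^2(\mathbb R)$ with respect to $\mathcal G(\phi,\Lambda,\beta)$ is

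$$h\int_0^h\sum_{\lambda\in\Lambda}\Big|\sum_kf(x+hk)\,\phi(\lambda-x-hk)\Big|^2dx.$$

So a separated set $\Lambda$ is $\beta$-stable exactly when $\mathcal G(\phi,\Lambda,\beta)$ is a frame for $L^2(\mathbb R)$.

Gröchenig, Romero and Stöckler [7] proved that $D^-(\Lambda)>\beta$ suffices for totally positive windows of Gaussian type. Lattices for general totally positive windows are treated in [8], and windows of hyperbolic secant type in [9,10]. These results do not apply to $\phi$, whose Fourier transform has real zeros.

Ulanovskii and Zlotnikov [2] studied ratios of exponential polynomials. As $\phi$ is a rational function of $e^x$ of degree two, their theorem gives $D(\beta)\le2\beta$ for nonresonant $\beta$. The failure at resonant $\beta$ is the known obstruction for windows that form a partition of unity [11], and we include it for completeness.

We use two published results.

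**(A)** [7] Let $g$ be an even Schwartz function such that $\hat g$ vanishes identically on no coset of $\beta\mathbb Z$, and let $\Lambda$ be separated. Then $\mathcal G(g,\Lambda,\beta)$ is a frame if and only if no function $\sum_kc_kg(x-k/\beta)$ with $0\ne c\in\ell^\infty$ vanishes on a weak limit of translates of $\Lambda$. Such limits are separated and have lower density at least $D^-(\Lambda)$.

**(B)** [12] If $g$ is a Schwartz function and $\mathcal G(g,\Lambda,\beta)$ is a frame, then $D^-(\Lambda)>\beta$.

**Theorem 3.** *There is an absolute constant $C$ such that the following statements hold.*

(i) *If $0<\beta<1$, a separated set $\Lambda$ is $\beta$-stable if and only if $D^-(\Lambda)>\beta$.*

(ii) *If $\beta\in\{1,\frac32,2,\dots\}$, no separated set is $\beta$-stable.*

(iii) *If $\beta>1$ and $2\beta\notin\mathbb Z$, then*

$$C^{-1}|\sin2\pi\beta|\,e^{-2\pi^2\beta}\ \le\ D(\beta)-(2\beta-1)\ \le\ \min\Big\{1-\frac{2\beta}{\lceil2\beta\rceil},\ Ce^{-\beta/C}\Big\}.\tag{3.1}$$

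In particular, for $\beta<1$ the system $\mathcal G(\phi,\alpha\mathbb Z,\beta)$ is a frame if and only if $\alpha\beta<1$, whereas [2] gives the range $\alpha\beta<\frac12$. Beyond $\beta=1$, each additional neuron costs essentially two samples. The first term in the minimum is always below $\frac13$, and it tends to zero as $\beta$ increases to a resonant value.

**Proof.** For (ii), take $c_k=\cos\pi hk$. This sequence is periodic and nonzero, and $N_c=0$ by (2.3). If $c$ is truncated to $|k|\le n$, the resulting network is $O(e^{-||x|-hn|})$. The left side of (1.1) then stays bounded as $n\to\infty$, and the right side does not.

Let $\beta$ be nonresonant. By (A), after taking real and imaginary parts,

$$D(\beta)=\sup\big\{D^-(\Lambda):\ \Lambda\text{ separated},\ N_c|_\Lambda=0\text{ for some real }0\ne c\in\ell^\infty\big\}.\tag{3.2}$$

Theorems 1 and 2 now give the sufficiency in (i) and the first upper bound in (3.1). The necessity in (i) is (B).

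For the lower bound in (3.1), put $a_j(\xi)=|\hat\phi(\xi+j\beta)|$. By (2.2),

$$a_0(\tfrac12)=0,\qquad a_{-1}(\tfrac12)=\frac{\pi|\sin2\pi\beta|}{\sinh\kappa(\beta-\frac12)}\ge|\sin2\pi\beta|\,e^{-\kappa\beta}.$$

For $j\ne0,-1$ we have $|\sin2\pi j\beta|\le|j||\sin2\pi\beta|$ and $|\frac12+j\beta|\ge\beta-\frac12+\frac{|j|}2$. Therefore

$$\sum_{j\ne-1}a_j(\tfrac12)\le a_{-1}(\tfrac12)\sum_j|j|e^{-\pi^2|j|}<\tfrac12\,a_{-1}(\tfrac12).$$

Since $\hat\phi'$ decays exponentially, $\sum_j|a_j(\xi)-a_j(\frac12)|=O(|\xi-\frac12|)$ uniformly for $\beta\ge1$. Hence, if $C$ is large enough, the term $j=-1$ still strictly dominates the sum of all the others at

$$\xi=\tfrac12-C^{-1}|\sin2\pi\beta|\,e^{-\kappa\beta}.$$

For this $\xi$, the network (2.3) alternates in sign at the points $l/(2\beta-2\xi)$, $l\in\mathbb Z$, and is bounded away from zero there. Choose one zero between each two consecutive points. The network is Lipschitz continuous, so these zeros form a separated set of density $2\beta-2\xi$. The lower bound follows from (3.2).

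It remains to prove the exponential upper bound, which is done in the next section.

**Remark 1.** Theorem 1 is invariant under dilation, and Theorem 2 does not involve $s$. Hence (i), (ii) and the first upper bound in (3.1) also hold for the kernels $\frac12\big(s(w(x+1))-s(w(x-1))\big)$, $w>0$, whose transforms have the same real zeros as $\hat\phi$. The case $w=2$ is the hyperbolic tangent kernel.

## 4. The complex zeros of the networks

As in [2,7], we count zeros by Jensen's formula. A network has at most $2\beta$ zeros per unit length, on average, in its period strip. The new point is that almost one zero per unit length must be nonreal.

By the bound already proved, we may assume that $\beta$ exceeds a large absolute constant. Let $2\beta\notin\mathbb Z$, let $0\ne c\in\ell^\infty$ be real, and let $N_c$ vanish on a separated set $\Lambda$. In this section $C$ denotes absolute constants, while $O$-terms may depend on $c$ and $\beta$.

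The function $F(z)=N_c(z+i\pi)$ is meromorphic, $2\pi i$-periodic and real on $\mathbb R$. Modulo $2\pi i$, its poles are simple and lie in

$$\mathcal P=(h\mathbb Z-1)\cup(h\mathbb Z+1),$$

with residue $\pm c_k/2$ at $hk\mp1$. Call $x\in\mathbb R$ *admissible* if $\operatorname{dist}(x,\mathcal P)\ge h/4$. Every closed interval of length $h$ contains an admissible point, and $F$ is uniformly bounded on the vertical lines through such points. Termwise integration gives

$$\frac1{2\pi}\int_{-\pi}^{\pi}F(x+iy)\,dy=\tfrac12\sigma_c(x),\qquad x\notin\mathcal P.\tag{4.1}$$

Put $g(z)=F(z)\sin\pi\beta(z+1)\,\sin\pi\beta(z-1)$. This function is holomorphic for $|\operatorname{Im}z|<2\pi$, and

$$g(hk+1)=g(hk-1)=-\tfrac12\pi\beta\,c_k\sin2\pi\beta.\tag{4.2}$$

Let $Z$ be the multiset of zeros of $g$ in $-\pi<\operatorname{Im}z\le\pi$, and let $E$ be its part in $|\operatorname{Im}z|<\pi$. Then $E$ is symmetric about $\mathbb R$, and $Z\setminus E$ contains $\Lambda+i\pi$.

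The mean $J(x)$ of $\log|F(x+iy)|$ over a period is piecewise linear, and

$$J''=\sum_{\zeta\in Z}\delta_{\operatorname{Re}\zeta}-\sum_{p\in\mathcal P}\delta_p.$$

Since $J(T)+J(-T)-2J(0)$ is bounded above for admissible $T$, we obtain

$$\sum_{\zeta\in Z}(T-|\operatorname{Re}\zeta|)_+\le2\beta T^2+O(T).\tag{4.3}$$

In particular, $Z$ has $O(T)$ points with $|\operatorname{Re}\zeta|\le T$.

Let $b_\zeta(z)=1-e^{z-\zeta}$ if $\operatorname{Re}\zeta\ge0$, and $b_\zeta(z)=1-e^{\zeta-z}$ otherwise. Then

$$F(z)=e^{lz+G(z)}\prod_{\zeta\in Z}b_\zeta(z)\Big/\prod_{p\in\mathcal P}b_p(z),\tag{4.4}$$

where $l\in\mathbb Z$ and $G$ is entire and $2\pi i$-periodic. On admissible lines, the mean of $|\log|F||$ is $O(1+x^2)$, because $F$ is bounded and $J(x)=O(1+x^2)$. The same estimate holds for the two products, and hence for $|\operatorname{Re}G|$. Expanding $G$ in powers of $e^z$ shows that $G$ is constant.

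With $\rho(z)=1/(4\sinh^2\frac z2)$, formula (4.4) yields

$$(\log g)''(z)=-\sum_{\zeta\in Z}\rho(z-\zeta)+\omega(z),\qquad|\omega(z)|\le C\beta\quad(|\operatorname{Im}z|\le\pi).\tag{4.5}$$

Indeed,

$$\omega(z)=\sum_{p\in\mathcal P}\rho(z-p)-\sum_\pm\frac{\pi^2\beta^2}{\sin^2\pi\beta(z\pm1)}$$

is holomorphic and $h$-periodic in this strip, and is at most $C\beta$ in modulus on its boundary.

Define the local counts

$$\nu(x)=\#\{\zeta\in E:|\operatorname{Re}\zeta-x|<1\},\qquad M_E(x)=\sum_{\zeta\in E}e^{-|x-\operatorname{Re}\zeta|},$$

and define $M_Z$ in the same way as $M_E$.

**Lemma 1.** *There are absolute constants $\varepsilon>0$ and $\beta_0$ such that, for $\beta>\beta_0$, we have $\nu(x)\ge2$ whenever*

(a) $M_E(x)\le16$;

(b) $M_Z(x)\le e^{\varepsilon\beta}$;

(c) $\big||\operatorname{Re}\zeta-x|-1\big|\ge e^{-\varepsilon\beta}$ *for all* $\zeta\in E$.

**Proof.** *Suppose first that $\nu(x)=0$.* Then $g$ has constant sign on $[x-1,x+1]$. By (4.2), all $c_k$ with $|hk-x|\le2$ have one sign. Choose an admissible $x_1$ with $|x_1-x|\le h$. We estimate $\sigma_c(x_1)$ in two ways.

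On $[x-\frac12,x+\frac12]$, the zeros with imaginary part $\pi$ contribute positive terms to (4.5). By (a), those in $E$ contribute at most $C$ in modulus. Thus $(\log|g|)''\ge-C\beta$ there. On at least one side of $x_1$ we therefore have

$$|g(t)|\ge C^{-1}|g(x_1)|\qquad\text{for }|t-x_1|\le\beta^{-1/2}.$$

If this is the right side, apply (4.2) at the points $hk+1$ of that interval. If it is the left side, use the points $hk-1$. In either case we obtain at least $\sqrt\beta-1$ terms of the sum $\sigma_c(x_1)$, each of modulus at least $|g(x_1)|/(C\beta)$. Hence

$$|\sigma_c(x_1)|\ge C^{-1}\beta^{-1/2}|g(x_1)|.\tag{4.6}$$

On the other hand, (4.4) expresses $|F(x_1+iy)/F(x_1)|$ as the product of the factors

$$\left|\frac{\sinh\frac12(x_1+iy-\zeta)}{\sinh\frac12(x_1-\zeta)}\right|,\qquad\zeta\in Z,$$

and of the factors

$$\Big(1+\frac{\sin^2\frac y2}{\sinh^2\frac12(x_1-p)}\Big)^{-1/2},\qquad p\in\mathcal P.$$

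The factors with $\operatorname{Im}\zeta=\pi$ are at most $1$. By (a), the product over $E$ is at most $C$. Among the pole factors we keep only two with $|x_1-p|\le h$, and get

$$|F(x_1+iy)|\le\frac{C|F(x_1)|}{1+\beta^2y^2},\qquad|y|\le\pi.$$

Admissibility gives $|F(x_1)|\le2|g(x_1)|$. So (4.1) implies $|\sigma_c(x_1)|\le C\beta^{-1}|g(x_1)|$, which contradicts (4.6) for large $\beta$.

*Suppose next that $\nu(x)=1$.* By symmetry the corresponding zero is real and simple. Hence

$$Q(z)=g(z+1)/g(z-1)$$

satisfies $Q(x)<0$. Let $q$ be the monic polynomial whose roots are those points $\zeta\pm1$, $\zeta\in E$, that lie in the disc $|z-x|<3$. By (a), its degree $d$ is bounded by an absolute constant.

Since $3<\pi$, the function $\Psi=q^2(\log Q)''$ is holomorphic in this disc. By (4.5) and (b), for large $\beta$,

$$|\Psi(z)|\le C(\beta+M_Z(x))\le Ce^{\varepsilon\beta},\qquad|z-x|\le2.$$

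Let $I=[x-\frac12,x+\frac12]$. By (4.2), $Q=1$ at every point of $h\mathbb Z\cap I$ that is not a root of $q$. The real roots of $q$ cut $I$ into at most $d+1$ intervals. Applying Rolle's theorem twice to $\log|Q|$ on each of them, we find at least $\beta-3d-3$ zeros of $\Psi$ in $I$. Dividing out these zeros and using the maximum principle gives

$$|\Psi(z)|\le Ce^{\varepsilon\beta}(5/6)^\beta,\qquad|z-x|\le\tfrac34.\tag{4.7}$$

Choose an interval $I_0\subset I$ of length $C^{-1}$ at distance at least $C^{-1}$ from the real parts of the roots of $q$. Choose $y_0\in(0,\frac14)$ at distance at least $C^{-1}$ from their imaginary parts. For large $\beta$, the interval $I_0$ contains two points of $h\mathbb Z$. Thus $Q>0$ on $I_0$, and both $\log Q$ and its derivative vanish somewhere on $I_0$.

Continue $\log Q$ from $I_0$ vertically to height $y_0$, horizontally to $x+iy_0$, and down to $x$. By (c), $|q|\ge e^{-d\varepsilon\beta}$ on $I_0$ and on this path. Integrating $\Psi/q^2$ twice and using (4.7), we get

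$$|\log Q(x)|\le Ce^{(2d+1)\varepsilon\beta}(5/6)^\beta.$$

For small $\varepsilon$ and large $\beta$ this is less than $\pi$, which contradicts $Q(x)<0$. □

To finish the proof of Theorem 3, we average Lemma 1. For a nonnegative function or measure $\mu$ with mass $O(T)$ on $[-T,T]$, write

$$\langle\mu\rangle=\lim T^{-2}\int(T-|x|)_+\,d\mu(x).$$

The limit is taken along one sequence $T\to\infty$ for which the finitely many means below all exist. Since the weight is $1$-Lipschitz, $\langle K*\mu\rangle=\langle\mu\rangle\int K$ for every exponentially decaying $K\ge0$.

Let $\delta$ be the mean of the counting measure of $\operatorname{Re}E$. By (4.3),

$$\delta\le2\beta-D^-(\Lambda),\qquad\langle\nu\rangle=2\delta,\qquad\langle M_Z\rangle\le4\beta.$$

Put $\nu^+=(\nu-2)_+$ and $K(x)=e^{-|x|}$. Then

$$M_E\le2K*\nu\le8+2K*\nu^+.$$

So (a) can fail only where $K*\nu^+>4$, and the indicator of this set has mean at most $\frac12\langle\nu^+\rangle$. The sets where (b) and (c) fail have means at most $4\beta e^{-\varepsilon\beta}$ and $8\beta e^{-\varepsilon\beta}$, respectively.

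Since $2-\nu\le2\cdot\mathbf 1_{\{\nu<2\}}-\nu^+$, Lemma 1 gives

$$2-2\delta\le\langle\nu^+\rangle+24\beta e^{-\varepsilon\beta}-\langle\nu^+\rangle.$$

Hence $D^-(\Lambda)\le2\beta-1+12\beta e^{-\varepsilon\beta}$. In view of (3.2), Theorem 3 is proved. □

## 5. The equidistant samples

The density in Theorem 3 has to cover every separated set. The next result shows that a lattice with a fixed number $1+1/r$ of samples per neuron, where $r$ is not an integer, is stable for most large $\beta$.

**Theorem 4.** *Let $r>0$ be a noninteger, and put $\varepsilon=\pi^2\operatorname{dist}(r,\mathbb Z)/r$. Let $\alpha\beta=r/(r+1)$. If $\beta$ is sufficiently large in terms of $r$ and*

$$\operatorname{dist}\big((1-j/r)\beta,\ \tfrac12\mathbb Z\big)\ge e^{-\varepsilon\beta}\qquad\text{for all integers }0\le j<r,\tag{5.1}$$

*then $\alpha\mathbb Z$ is $\beta$-stable. In particular, for fixed $r$, stability fails only for a set of $\beta$ of finite Lebesgue measure.*

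**Proof.** Put $a=1/\alpha$ and $b=a-\beta=\beta/r$. Then

$$2\varepsilon\beta=\kappa b\operatorname{dist}(r,\mathbb Z)\le\kappa b/2.$$

Let $\Delta(t)=\operatorname{dist}(t,\frac12\mathbb Z\setminus\{0\})$. By (2.2),

$$C^{-1}\Delta(t)e^{-\kappa|t|}\le|\hat\phi(t)|\le Ce^{-\kappa|t|}.\tag{5.2}$$

Suppose that $\alpha\mathbb Z$ is not $\beta$-stable. Taking Fourier transforms, we see that $\mathcal G(\hat\phi,\beta\mathbb Z,\alpha)$ is not a frame. By (A), there are a number $u$ and a sequence $d$ with $\|d\|_\infty=1$ such that

$$\sum_id_i\,\hat\phi(k\beta-u-ia)=0,\qquad k\in\mathbb Z.\tag{5.3}$$

After shifting and, if necessary, reflecting the indices, we may assume that $|d_0|>\frac12$ and $0\le u\le\beta/2$. The equation $k=0$ and (5.2) give

$$\Delta(u)\le Ce^{-\kappa(a-2u)}\le Ce^{-\kappa b}.$$

Put $l_j=\beta-jb-u$, and let $K\ge1$ be the first index with $l_K<0$. For $0\le j<K$ we have $0\le l_j\le\beta$ and $j<r$. So (5.1) gives $\Delta(l_j)\ge\frac12e^{-\varepsilon\beta}$, and the equation $k=j+1$ in (5.3) yields

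$$|d_j|\le Ce^{\varepsilon\beta}\Big(\sum_{i<j}|d_i|e^{-\kappa a(j-i)}+e^{2\kappa l_j}\sum_{i>j}|d_i|e^{-\kappa a(i-j)}\Big).\tag{5.4}$$

Define weights by $W_0=1$ and

$$\frac{W_{i+1}}{W_i}=\begin{cases}e^{\kappa(2l_i-a)+2\varepsilon\beta},&0\le i<K,\\1,&\text{otherwise}.\end{cases}$$

For every $i$ we have $e^{-\kappa a}(W_{i+1}/W_i)^{\pm1}\le e^{-2\varepsilon\beta}$. For $0\le j<K$ we also have $e^{\kappa(2l_j-a)}W_j/W_{j+1}=e^{-2\varepsilon\beta}$. Thus (5.4) implies

$$W_j|d_j|\le Ce^{-\varepsilon\beta}S\quad(0\le j<K),\qquad S=\sup_iW_i|d_i|.\tag{5.5}$$

Summing the arithmetic progression $l_j$ gives

$$\log W_K=K\big(\kappa(l_K-u)+2\varepsilon\beta\big)\le0,$$

because $u-l_K\ge|u+l_K|=b|r-K|\ge b\operatorname{dist}(r,\mathbb Z)$. Hence $W_i|d_i|\le1$ for $i<0$ and for $i\ge K$. For large $\beta$, (5.5) now gives first $S\le1$ and then $|d_0|<\frac12$, a contradiction.

Finally, (5.1) fails only in exponentially shrinking neighbourhoods of the points of finitely many arithmetic progressions. These have finite total length. □

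**Remark 2.** Unstable lattices with $\alpha\beta<1$ do occur at nonresonant $\beta$. We show this by a parity reduction and a change of sign, as has been done for other windows in [13,14].

Take $\alpha\beta=\frac57$, so that $r=\frac52$, and consider the three sequences $c_k=\cos(\pi n_0k/5)$ with $n_0=1,3,5$. By (2.3),

$$\beta^{-1}N_c\big(\alpha(l+\tfrac12)\big)=\sum_{n\equiv n_0\ (\mathrm{mod}\ 10)}\hat\phi\Big(\frac{n\beta}{10}\Big)\cos\frac{\pi n(l+\frac12)}7.$$

As a sequence in $l$, each cosine on the right is either zero or, up to sign, one of those with $n=1,3,5$. Sampling therefore acts on the span of the three sequences by a $3\times3$ matrix. By (5.2), its determinant is

$$2\,\hat\phi(\beta/10)\,\hat\phi(3\beta/10)\,\hat\phi(\beta/2)+O(e^{-\kappa\beta}).$$

After multiplication by $e^{9\kappa\beta/10}$ this becomes

$$16\pi^3\sin\frac{\pi\beta}5\,\sin\frac{3\pi\beta}5\,\sin\pi\beta+o(1).$$

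The main term changes sign at $\beta=5j/3$ whenever $3\nmid j$. So, for every large such $j$, the determinant vanishes at some $\beta=5j/3+o(1)$. This value is nonresonant, and by (A) the lattice $\alpha\mathbb Z$ is not $\beta$-stable.
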